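\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=black,linkcolor=black,urlcolor=black]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lip}{\mathrm{Lip}}
\newcommand{\Sq}{\mathrm{Sq}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{openproblem}{Open Problem}

\title{Dimension Lower Bounds for Outer Bi-Lipschitz Extensions\\ via Stable Homotopy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mahabadi, Makarychev, Makarychev, and Razenshteyn proved that a map with distortion $D$ from a subset of $\R^n$ to $\R^m$ extends to a map $\R^n\to\R^{n+m}$ with distortion at most $3D$. We study how far the dimension $n+m$ can be reduced, and prove three lower bounds.
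\begin{itemize}
\item Let $n=2^j+1\geq 9$ and $m\leq n$. For every $D$, there is a map with distortion at most $D$, defined on a finite set, whose extensions into $\R^{n+m-4}$ all have distortion $\Omega_n(D^{1+m/n})$. For $m=n$, saving four coordinates thus makes the distortion at least quadratic.
\item If $m$ is at most the Radon--Hurwitz number of $n$, the same bound holds in dimension $n+m-1$. Hence $n+m$ is exactly the least dimension that allows linear distortion when $n=m\in\{2,4,8\}$ and, for each $m$, for infinitely many $n$.
\item For every $n\geq 3$ and $\eps>0$, some map with distortion at most $1+\eps$ from a compact subset of $\R^n$ to $\R^n$ has no continuous injective extension to $\R^n$ with values in a Euclidean space of dimension less than $3n/2$.
\end{itemize}
The first example is a net in a double cover of a framed manifold. The manifold comes from Mahowald's elements $\eta_j$ in the stable homotopy groups of spheres.
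\end{abstract}

\section{Introduction}
The Kirszbraun theorem~\cite{K34} extends a Lipschitz map from a subset of $\R^n$ to the whole space without changing its Lipschitz constant or its target. A bi-Lipschitz map is harder to extend, since the extension must also keep points apart, and the target may have no room for this. Mahabadi, Makarychev, Makarychev, and Razenshteyn~\cite{MMMR18} showed that additional coordinates remove the difficulty. Recall that the \emph{distortion} of an injective map $f$ is $\|f\|_\lip\|f^{-1}\|_\lip$; other maps have infinite distortion.

\begin{definition}[Outer extension~\cite{MMMR18}]
Let $X\subset\R^n$, $f:X\to\R^m$, and $m'\geq m$. We call $F:\R^n\to\R^{m'}=\R^m\times\R^{m'-m}$ an outer extension of $f$ if $F(x)=(f(x),0)$ for all $x\in X$.
\end{definition}

\begin{theorem}[\cite{MMMR18}]\label{thm:mmmr}
If $f$ has distortion at most $D$, then it has an outer extension into $\R^{n+m}$ with distortion at most $3D$.
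\end{theorem}

The distortion in this theorem is optimal up to a constant factor. We ask about its other parameter.
\begin{quote}
Does an outer extension with distortion $O(D)$ need $n$ extra coordinates?
\end{quote}
For $m=n$, counting dimensions gives no reason to add any coordinates. The familiar obstructions, such as two points that trade places on a line or a knotted curve in $\R^3$, disappear after a single coordinate is added. Nevertheless, we show that for infinitely many $n$, all but at most three of the $n$ extra coordinates are needed. This remains true if the constant in $O(D)$ may depend on $n$ arbitrarily.

\subsection{Results}
Let $E_{n,m,m'}(D)$ be the infimum of all $D'$ such that every map with distortion at most $D$ from a finite subset of $\R^n$ to $\R^m$ has an outer extension $\R^n\to\R^{m'}$ with distortion at most $D'$. This quantity may be infinite, and it is non-increasing in $m'$. Theorem~\ref{thm:mmmr} gives $E_{n,m,n+m}(D)\leq 3D$.

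\paragraph{Optimality up to three coordinates.} Our main result is the following.

\begin{theorem}\label{thm:main}
Let $1\leq m\leq n$, and let $d$ be a power of two with $8\leq d<n$. There is $c=c(n)>0$ such that for all $D\geq 1$,
$$E_{n,m,m+d-3}(D)\geq c\,D^{1+m/n}.$$
In particular, if $n=2^j+1$ with $j\geq 3$, then $E_{n,m,n+m-4}(D)\geq cD^{1+m/n}$ for all $m\leq n$, and
$$E_{n,n,2n-4}(D)\geq c\,D^2.$$
\end{theorem}

So in Theorem~\ref{thm:mmmr} one cannot replace $n+m$ with $(1-\eps)n+m$, or even with $n+m-4$, for all large $n$. The obstruction is a quantitative one. Our examples are finite, and an injective map between finite subsets of $\R^n$, $n\geq2$, always extends to a diffeomorphism of $\R^n$. We show that the Lipschitz constant of every injective extension must exceed that of $f$ by a factor of $\Omega(D^{m/n})$.

\paragraph{Exact optimality.} For some pairs $(n,m)$, no coordinate can be saved. Write $n$ as an odd multiple of $2^{4a+b}$ with $0\leq b\leq 3$. The Radon--Hurwitz number of $n$ is $\rho(n)=8a+2^b$.

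\begin{theorem}\label{thm:exact}
Let $n\geq 2$ and $1\leq m\leq\rho(n)$. There is $c=c(n)>0$ such that $E_{n,m,n+m-1}(D)\geq c\,D^{1+m/n}$ for all $D\geq1$.
\end{theorem}

This covers $n=m\in\{2,4,8\}$, as well as every pair in which $2^{m}$ divides $n$. For instance, planar maps extend into $\R^4$ with distortion $3D$, but may require distortion $\Omega(D^2)$ in $\R^3$.

\paragraph{Near-isometric maps.} It is shown in~\cite{MMMR18} that a near-isometry between subsets of the line has a near-isometric extension with one extra coordinate. In $\R^n$, near-isometries may need $n/2$ extra coordinates, whatever distortion we allow.

\begin{theorem}\label{thm:near}
For every $n\geq 3$ and $\eps>0$, there are a compact set $X\subset\R^n$ and a map $f:X\to\R^n$ with distortion at most $1+\eps$ that has no continuous injective outer extension into $\R^{m'}$ for $n\leq m'<3n/2$. For these $m'$, we have $E_{n,n,m'}(D)=\infty$ for every $D>1$.
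\end{theorem}

For $m=n$, our lower bound on the dimension needed for linear distortion ranges from $3n/2$ to about $2n$, depending on the position of $n$ between consecutive powers of two. We do not know whether the true answer oscillates in the same way.

\begin{openproblem}
Let $N(n)$ be the least $m'$ such that $E_{n,n,m'}(D)=O_n(D)$. Theorems~\ref{thm:mmmr}, \ref{thm:main}, and~\ref{thm:near} give $\limsup N(n)/n=2$ and $\liminf N(n)/n\geq 3/2$. What is the lower limit?
\end{openproblem}

\paragraph{Prior work on bi-Lipschitz extensions.}
The idea of extending a map and its inverse and then working in $\R^n\times\R^m$ goes back to Klee~\cite{Klee55}. Before Theorem~\ref{thm:mmmr}, Alestalo and V\"ais\"al\"a~\cite{AV97} obtained outer extensions with a quadratic bound. No extra coordinates are needed for some special sets. Examples are a line in the plane, for which Kovalev~\cite{Kov12} proved a linear bound, and separated nets, for which the bounds depend on the parameters of the net (see~\cite{DK26} and~\cite[Section~14]{Alex26}). One extra coordinate is enough for terminal embeddings, which control only the distances to points of $X$~\cite{MMMR18,CIR24}. We are not aware of a published lower bound on $m'-\max(n,m)$ for Theorem~\ref{thm:mmmr} that grows with $n$.

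\paragraph{Prior work on approximation by embeddings.}
We reduce the problem to finding a continuous map that cannot be uniformly approximated by embeddings. Obstructions to such approximation, defined by the double cover of the double point set, were studied by Akhmetiev, Repov\v{s}, and Skopenkov~\cite{ARS02}, Melikhov~\cite{Mel04}, and Akhmetiev and Melikhov~\cite{AM20}. The role of the covering $S^d\to\RP^d$ and of the dimensions $d=1,3,7$ is known from this line of work. Claim~\ref{claim:approx} and Lemma~\ref{lem:bordism} below are versions of their obstruction, which we prove in the form we need. The connection between double points and Hopf invariants is also classical (see~\cite{KS77}), as is the family of reflections used for Theorem~\ref{thm:near} (see~\cite{James76}). Our contribution is the reduction from distortion bounds to this obstruction, and the construction of examples that lie \emph{inside $\R^n$} and obstruct almost $n$ extra coordinates.

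\paragraph{Roadmap.}
Section~\ref{sec:reduction} turns a manifold with a Borsuk--Ulam property into a finite set that is hard to extend from. Section~\ref{sec:exact} gives a criterion for this property and proves Theorem~\ref{thm:exact}. Section~\ref{sec:main} constructs the manifolds for Theorem~\ref{thm:main}. Section~\ref{sec:near}, which can be read independently, proves Theorem~\ref{thm:near}.

\subsection{Preliminaries}\label{sec:prelim}
We denote the closed unit ball of $\R^m$ by $B^m$. Manifolds are smooth. A closed manifold carries an arbitrary Riemannian metric, whose choice affects only constants. If $\tau$ is a smooth free involution of $\Sigma$, then $L$ denotes the associated line bundle over $\Sigma/\tau$, and $kL$ is the sum of $k$ copies of $L$. Sections of $kL$ are the same as maps $s:\Sigma\to\R^k$ with $s(\tau z)=-s(z)$. We use the same symbol for a bundle and its pullbacks.

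\begin{theorem}[Phillips~\cite{Ph67}]\label{thm:phillips}
Let $V$ be a manifold without boundary and without compact components. If $V$ has $m$ pointwise linearly independent vector fields, then there is a submersion $V\to\R^m$.
\end{theorem}

The remaining results are used only in Section~\ref{sec:main}. Cohomology is reduced and has coefficients in $\mathbb F_2$. We write $\Sq^i$ for the Steenrod squares and $\pi^s_*$ for stable homotopy groups. The first theorem is Mahowald's construction of $\eta_j=b\circ a$; the complex $T$ is a stable summand of $\Omega^2S^9$.

\begin{theorem}[Mahowald~\cite{Mah77}]\label{thm:mahowald}
Let $d=2^j\geq 8$. There are a connected finite complex $T$ and $2$-local stable maps $a:S^d\to T$ and $b:T\to S^0$ such that
\begin{enumerate}
\item $H^i(T)=0$ for $i<d/2$, and $H^{d-1}(T)$ has exactly one nonzero element $u$;
\item $\Sq^2u\neq0$ in the mapping cone of $a$;
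\item $\Sq^d$ is nonzero on the $0$-dimensional class in the mapping cone of $b$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Kahn--Priddy~\cite{KP78}]\label{thm:kp}
There is a stable map $\lambda:\RP^\infty\to S^0$ such that every $2$-local stable map from a connected finite complex to $S^0$ factors through $\lambda$.
\end{theorem}

We use the Pontryagin--Thom theorem in the following form. If $\xi$ is a vector bundle of rank $k$ over $Y$, then $\pi_d^s$ of its Thom space is the bordism group of closed $(d-k)$-manifolds $Z$ equipped with a map to $Y$ and a stable trivialization of $TZ\oplus\xi$. For $k=0$, this is the framed bordism group of $Y$.

\begin{theorem}[{Surgery below the middle dimension~\cite[Theorem~1.2]{Wall70}}]\label{thm:surgery}
Let $Y$ be a connected finite complex and $h\geq3$. Every framed bordism class of $Y$ of dimension $2h$ has a representative $M\to Y$ with $M$ connected that induces isomorphisms on $\pi_i$ for all $i<h$.
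\end{theorem}

\section{From involutions to distortion lower bounds}\label{sec:reduction}
In this section, we reduce Theorems~\ref{thm:main} and~\ref{thm:exact} to a topological problem.

\medskip
\noindent\textit{Informal overview of the proof idea.}
Consider the map $p(z)=z^2$ on an annulus in the complex plane. It covers its image twice. Take a $\delta$-net in the annulus, and perturb $p$ on the net so that the images of the two sheets interleave. The resulting map $f$ has Lipschitz constant $O(1)$ and distortion of order $1/\delta$. An extension with Lipschitz constant much smaller than $1/\delta$ stays close to $p$ on the whole annulus. If it takes values in $\R^3$, it has to pass one sheet above the other. But the sheets trade places as we go around the image, so they must meet. Hence an injective extension has Lipschitz constant $\Omega(1/\delta)$ and distortion $\Omega(1/\delta^2)$.

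The extension may move points slightly within $\R^m$, in addition to lifting them. To account for this, we need a strengthened Borsuk--Ulam property.

\begin{definition}[Essential involution]
Let $\Sigma$ be a closed manifold with a smooth free involution $\tau$. A continuous map $\Phi=(\Phi_1,\Phi_2):\Sigma\times B^m\to\R^m\times\R^k$ is \emph{admissible} if
\begin{itemize}
\item $\Phi(\tau z,-v)=-\Phi(z,v)$ for all $z$ and $v$, and
\item $\langle\Phi_1(z,v),v\rangle>0$ whenever $\|v\|=1$.
\end{itemize}
We say that $\Sigma$ is \emph{$k$-essential} if, for every $m\geq1$, every admissible map has a zero.
\end{definition}

\begin{lemma}\label{lem:reduction}
Let $\Sigma$ be a $k$-essential manifold of dimension $d<n$, and let $1\leq m\leq n$. Suppose that
\begin{enumerate}
\item[(a)] $\Sigma\times[-1,1]^{n-d}$ has a bi-Lipschitz embedding into $\R^n$;
\item[(b)] $(\Sigma/\tau)\times\R^{n-d}$ has $m$ pointwise linearly independent vector fields.
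\end{enumerate}
Then there is $c>0$ such that $E_{n,m,m+k}(D)\geq cD^{1+m/n}$ for all $D\geq 1$.
\end{lemma}

\begin{proof}
Let $V=\Sigma\times\R^{n-d}$ and $K=\Sigma\times[-1,1]^{n-d}$, and identify $\Sigma$ with $\Sigma\times\{0\}$. By (b) and Theorem~\ref{thm:phillips}, there is a submersion $(\Sigma/\tau)\times\R^{n-d}\to\R^m$. Composing it with the covering map, we get a submersion $p:V\to\R^m$ with $p(\tau z)=p(z)$ for $z\in\Sigma$.

\begin{claim}\label{claim:approx}
There is $r>0$ such that no continuous map $F=(F_1,F_2):K\to\R^m\times\R^k$ satisfying $\|F_1-p\|<r$ on $K$ is injective.
\end{claim}
\begin{proof}
For $z\in\Sigma$ and $v\in B^m$, lift the segment from $p(z)$ to $p(z)+rv$ to a path in $V$ that starts at $z$ and is orthogonal to the fibers of $p$. Since $p$ is a submersion and $\Sigma$ is compact, for small $r$ all these paths exist and have length $O(r)$. The endpoint $\gamma(z,v)$ depends continuously on $(z,v)$ and satisfies $p(\gamma(z,v))=p(z)+rv$. The distance between $z$ and $\tau z$ is bounded away from zero. We can therefore fix $r$ so that $\gamma(z,v)\in K$ and $\gamma(z,v)\neq\gamma(\tau z,-v)$ for all $(z,v)$.

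Given $F$, define
$$\Phi(z,v)=F(\gamma(z,v))-F(\gamma(\tau z,-v)).$$
Then $\Phi(\tau z,-v)=-\Phi(z,v)$. Since $p(\tau z)=p(z)$, we also have $\|\Phi_1(z,v)-2rv\|<2r$, and hence $\langle\Phi_1(z,v),v\rangle>0$ for unit $v$. So $\Phi$ is admissible and has a zero. This zero gives two distinct points with the same image under $F$.
\end{proof}

By (a), we may regard $K$ as a subset of $\R^n$; its Riemannian and Euclidean distances agree up to constant factors. Below, implicit constants depend on $K$ and $p$ but not on the small parameter $\delta>0$.

\medskip
\noindent\textbf{The finite set.}
Let $A$ be a maximal $\delta$-separated subset of $K$ in the Riemannian metric. Partition $\R^m$ into cubes of side $\delta$. For each cube $Q$,
\begin{equation}\label{eq:count}
|\{y\in A:p(y)\in Q\}|=O(\delta^{m-n}).
\end{equation}
Indeed, the open balls of radius $\delta/2$ in $V$ around these points are disjoint, and each has volume $\Omega(\delta^n)$. They lie in a fixed compact neighborhood of $K$, and $p$ maps them into one cube of side $O(\delta)$. That neighborhood is covered by finitely many charts in which $p$ is a coordinate projection. So the total volume of the balls is $O(\delta^m)$, which proves~(\ref{eq:count}).

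Choose a positive integer $q=\Theta(\delta^{1-n/m})$ such that $q^m$ bounds all the counts in~(\ref{eq:count}), and let
$$\sigma=\frac{\delta}{2q}=\Theta(\delta^{n/m}).$$
The cube of side $\delta/2$ concentric with $Q$ contains a grid of $q^m$ points with spacing $\sigma$. Let $f$ send the points $y\in A$ with $p(y)\in Q$ to distinct points of this grid. Then $\|f(y)-p(y)\|\leq\sqrt m\,\delta$, and the images of distinct points of $A$ are at distance at least $\sigma$.

Finally, choose $x_0\in\R^n$ at distance $1$ from $K$ and a point $y_0\in A$. Let $f(x_0)$ be any point at distance $\sigma/2$ from $f(y_0)$, and let $X=A\cup\{x_0\}$.

\medskip
\noindent\textbf{The distortion of $f$.}
For distinct $y,y'\in A$,
$$\|f(y)-f(y')\|\leq\|p(y)-p(y')\|+2\sqrt m\,\delta=O(\|y-y'\|).$$
The point $x_0$ is at distance at least $1$ from $A$, and $f(X)$ has diameter $O(1)$. Hence $\|f\|_\lip=O(1)$. The set $X$ has diameter $O(1)$ and the images of its points are $\sigma/2$-separated, so $\|f^{-1}\|_\lip=O(1/\sigma)$. Thus $f$ has distortion at most $C\delta^{-n/m}$ for some constant $C$.

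\medskip
\noindent\textbf{The distortion of an extension.}
Let $F:\R^n\to\R^{m+k}$ be an injective Lipschitz outer extension of $f$. Every $x\in K$ is within distance $O(\delta)$ of some $y\in A$. Therefore,
$$\|F_1(x)-p(x)\|\leq\|F(x)-F(y)\|+\|f(y)-p(y)\|+\|p(y)-p(x)\|=O\bigl((\|F\|_\lip+1)\delta\bigr).$$
By Claim~\ref{claim:approx}, the left-hand side is at least $r$ for some $x$. So $\|F\|_\lip=\Omega(1/\delta)$ when $\delta$ is small. The pair $x_0,y_0$ shows that $\|F^{-1}\|_\lip\geq2/\sigma$. Hence $F$ has distortion $\Omega(\delta^{-1-n/m})$.

For large $D$, the choice $\delta=(C/D)^{m/n}$ gives the required bound. For the remaining values of $D$, the bound holds after decreasing $c$, since distortion is always at least $1$.
\end{proof}

\section{Exact bound in the Radon--Hurwitz range}\label{sec:exact}
We now give a criterion for being $k$-essential. Let $M=\Sigma/\tau$, let $s$ be a smooth section of $kL$ transverse to zero, and let $Z\subset M$ be its zero set. The derivative of $s$ identifies the normal bundle of $Z$ with $kL$, and thus gives an isomorphism
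\begin{equation}\label{eq:normal}
TZ\oplus kL\cong TM|_Z.
\end{equation}

\begin{lemma}\label{lem:bordism}
If $\Sigma$ is not $k$-essential, then there are a compact manifold $W$ with $\partial W=Z$, a map $W\to M$ extending the inclusion of $Z$, and a stable isomorphism $TW\oplus kL\cong TM$ over $W$ extending~(\ref{eq:normal}).
\end{lemma}
\begin{proof}
Let $\Phi^1:\Sigma\times B^m\to\R^{m+k}$ be an admissible map without zeros. Let $B$ be the quotient of $\Sigma\times B^m$ by the involution $(z,v)\mapsto(\tau z,-v)$. This is the disk bundle of $mL$ over $M$, so $TB\cong TM\oplus mL$. Admissible maps are sections of $(m+k)L$ over $B$. By approximating the section $\Phi^1$, we may assume that it is smooth.

The map $\Phi^0(z,v)=(v,s(z))$ is also admissible. It is transverse to zero, and its zero set in $B$ is $Z$. Join $\Phi^0$ to $\Phi^1$ by convex combinations, using a smooth homotopy that is stationary near both ends. All maps in this homotopy are admissible. We get a section over $B\times[0,1]$ with no zeros on $\partial B\times[0,1]$ or on $B\times\{1\}$. Perturb it away from the boundary to make it transverse to zero. Its zero set is then a compact manifold $W$ with $\partial W=Z$. The manifold $W$ projects to $M$, and
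$$TW\oplus mL\oplus kL\cong T(B\times[0,1])|_W\cong TM\oplus mL\oplus\R.$$
Along $Z$, this isomorphism is the sum of~(\ref{eq:normal}) and the identity on $mL\oplus\R$. Choose a bundle $L'$ over $M$ and a trivialization of $mL\oplus L'$. Adding $L'$ to both sides and applying this trivialization gives the required stable isomorphism.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $\Sigma=S^{n-1}$ with the antipodal involution, let $k=n-1$, and let $s(z)=(z_1,\dots,z_{n-1})$. Then $Z$ is a single point, which is not the boundary of a compact $1$-manifold. By Lemma~\ref{lem:bordism}, $\Sigma$ is $(n-1)$-essential.

We check the conditions of Lemma~\ref{lem:reduction}. Condition (a) holds because $S^{n-1}\times[-1,1]$ is a spherical shell. For (b), note that $(\Sigma/\tau)\times\R$ is the quotient of $\R^n\setminus\{0\}$ by $x\mapsto-x$. By the Hurwitz--Radon theorem (see~\cite{James76}), for $m\leq\rho(n)$ there are $n\times n$ matrices $A_1,\dots,A_m$ such that $A_1x,\dots,A_mx$ are linearly independent for every $x\neq0$. These vector fields are linear, so they descend to the quotient. Lemma~\ref{lem:reduction} now gives the theorem.
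\end{proof}

\section{Optimality up to three coordinates}\label{sec:main}
In this section, we prove Theorem~\ref{thm:main}.

\medskip
\noindent\textit{Informal overview of the proof idea.}
When $m=n$, condition (b) requires $M=\Sigma/\tau$ to be stably parallelizable. Among the projective spaces of positive dimension, this leaves only $\RP^1$, $\RP^3$, and $\RP^7$. So we use other manifolds, and we take $k=d-3$. The zero set $Z$ is then $3$-dimensional, and its bordism class replaces the parity of the number of zeros. We first find a framed bordism class of $\RP^\infty$ for which this invariant is nonzero. An arbitrary representative need not satisfy condition (a). However, the invariant is preserved by surgery, and surgery simplifies $\Sigma$ until it fits into $\R^{d+1}$.

\subsection{The homotopy class}
Fix $d=2^j\geq8$. Let $P=\RP^\infty/\RP^{d-4}$, and let $\kappa:\RP^\infty\to P$ be the quotient map. The next lemma is a form of the known fact that $\eta_j$ has its Hopf invariant in the third stable stem (see~\cite[Section~1.5]{Rav86}). We derive it from the theorems stated in Section~\ref{sec:prelim}.

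\begin{lemma}\label{lem:class}
There is $\alpha\in\pi^s_d(\RP^\infty)$ such that $\kappa_*\alpha\neq0$ in $\pi_d^s(P)$.
\end{lemma}
\begin{proof}
The group $\pi_d^s(\RP^\infty)$ is a finite $2$-group, so we may work with $2$-local stable maps. Let $x$ generate $H^1(\RP^\infty)$, and recall that $\Sq^ix^l=\binom li x^{l+i}$. The map $\kappa^*$ identifies $H^*(P)$ with the span of the classes $x^l$ for $l\geq d-3$.

Take $T$, $a$, $b$, and $u$ from Theorem~\ref{thm:mahowald}. By Theorem~\ref{thm:kp}, $b=\lambda\circ g$ for a stable map $g:T\to\RP^\infty$. We first show that
\begin{equation}\label{eq:pullback}
g^*x^{d-1}=u\qquad\text{and}\qquad g^*x^{d-3}=0.
\end{equation}
The factorization gives a map from the cone of $b$ to the cone of $\lambda$. It induces an isomorphism on $H^0$, and on $H^d$ it induces $g^*:H^{d-1}(\RP^\infty)\to H^{d-1}(T)$. By item~3 of Theorem~\ref{thm:mahowald} and the naturality of $\Sq^d$, the latter map is nonzero. This proves the first identity. For the second, all binomial coefficients $\binom{d/2-1}{i}$ with $0\leq i\leq d/2-1$ are odd, so $x^{d-3}=\Sq^{d/2-2}x^{d/2-1}$. By item~1, $g^*x^{d/2-1}=0$, and the identity follows.

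Let $\alpha=g\circ a$, and suppose that $\kappa_*\alpha=0$. Then $\kappa\circ g$ extends to a stable map $G:C_a\to P$, where $C_a$ is the cone of $a$. The cone is obtained from $T$ by attaching a $(d+1)$-cell, so $C_a$ and $T$ have the same cohomology in degrees below $d$. By~(\ref{eq:pullback}), $G^*x^{d-1}=u$ and $G^*x^{d-3}=0$. Since $8$ divides $d$, both $\binom{d-1}{2}$ and $\binom{d-3}{4}$ are odd. Hence $\Sq^2x^{d-1}=x^{d+1}=\Sq^4x^{d-3}$ in $H^*(P)$. Applying $G^*$, we get $\Sq^2u=0$ in $C_a$, which contradicts item~2.
\end{proof}

\subsection{The manifold}
\begin{lemma}\label{lem:manifold}
There is a closed $(d/2-1)$-connected $d$-manifold $\Sigma$ with a smooth free involution $\tau$ such that $\Sigma$ is $(d-3)$-essential and $\Sigma/\tau$ is stably parallelizable.
\end{lemma}
\begin{proof}
Represent the class $\alpha$ from Lemma~\ref{lem:class} by a closed stably framed $d$-manifold $M$ and a map $\varphi:M\to\RP^J$, where $J>d$. By Theorem~\ref{thm:surgery}, we may assume that $M$ is connected and that $\varphi$ induces isomorphisms on $\pi_i$ for $i<d/2$. Let $\Sigma\to M$ be the pullback of the covering $S^J\to\RP^J$, and let $\tau$ be its nontrivial deck transformation. Then $\Sigma$ is the universal cover of $M$ and is $(d/2-1)$-connected. The bundle $L$ is the pullback of the tautological line bundle.

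Let $k=d-3$, and let $Y\subset\RP^\infty$ be the set on which the first $k$ homogeneous coordinates vanish. The inclusion $Y\subset\RP^\infty$ is a homotopy equivalence. The complement of $\RP^{k-1}$ in $\RP^\infty$ is the total space of $kL$ over $Y$, and $P=\RP^\infty/\RP^{k-1}$ is the Thom space of this bundle.

After a homotopy, $\varphi$ is smooth and transverse to $Y\cap\RP^J$. The first $k$ coordinates of its lift $\Sigma\to S^J$ form a section $s$ of $kL$ that is transverse to zero, with zero set $Z=\varphi^{-1}(Y)$. Under the Pontryagin--Thom isomorphism, $\kappa_*\alpha$ is the class of $Z$, where $TZ\oplus kL$ is stably trivialized by~(\ref{eq:normal}) and the framing of $M$.

Suppose that $\Sigma$ is not $k$-essential, and take $W$ from Lemma~\ref{lem:bordism}. The framing of $M$ stably trivializes $TW\oplus kL$, extending the trivialization on $Z$. The composition $W\to M\to\RP^\infty$ can be deformed into $Y$ while fixing $Z$. So $W$ is a null-bordism of $Z$, and $\kappa_*\alpha=0$. This contradicts Lemma~\ref{lem:class}.
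\end{proof}

It remains to place $\Sigma$ in Euclidean space. We use the standard decomposition of highly connected manifolds (see~\cite{Wall62}) and recall its proof in our case.

\begin{lemma}\label{lem:embed}
Let $h\geq4$ be even, and let $\Sigma$ be a closed, $(h-1)$-connected, stably parallelizable manifold of dimension $2h$. Then $\Sigma\times[-1,1]$ has a bi-Lipschitz embedding into $\R^{2h+1}$.
\end{lemma}
\begin{proof}
The intersection form on the free abelian group $H_h(\Sigma;\mathbb Z)$ is symmetric and unimodular. It is even because the Wu classes of $\Sigma$ vanish. Its signature is zero by the signature theorem, because the Pontryagin classes vanish. It is therefore a sum of $l\geq0$ hyperbolic planes.

By the Hurewicz theorem and the Whitney trick, a hyperbolic basis is represented by $l$ disjoint pairs of embedded $h$-spheres, where the two spheres in each pair meet transversally at one point. Their normal bundles are stably trivial and have Euler number $0$. The kernel of $\pi_{h-1}(SO(h))\to\pi_{h-1}(SO)$ is generated by $TS^h$, whose Euler number is $2$. So these normal bundles are trivial. Each pair thus has a neighborhood diffeomorphic to $S^h\times S^h$ with an open disk removed. It follows that $\Sigma$ is diffeomorphic to a connected sum $\Sigma_0\#\Theta$, where $\Theta$ is a homotopy sphere and $\Sigma_0$ is the connected sum of $l$ copies of $S^h\times S^h$ (or $S^{2h}$ if $l=0$).

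By the h-cobordism theorem, $\Theta$ is a union of two disks glued along their boundaries. Hence $\Sigma$ is obtained from $\Sigma_0$ by cutting out a disk and gluing it back by a diffeomorphism $\psi$ of $S^{2h-1}$. The radial extension $x\mapsto\|x\|\psi(x/\|x\|)$ is a bi-Lipschitz homeomorphism of the disk. So $\Sigma$ is bi-Lipschitz homeomorphic to $\Sigma_0$.

Finally, $\Sigma_0$ is a smooth hypersurface in $\R^{2h+1}$: it bounds a ball or a boundary connected sum of standard copies of $S^h\times B^{h+1}$. A thin closed tubular neighborhood of this hypersurface is bi-Lipschitz homeomorphic to $\Sigma_0\times[-1,1]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\Sigma$ from Lemma~\ref{lem:manifold}, and let $M=\Sigma/\tau$. Since $\Sigma$ covers $M$, it is stably parallelizable. Apply Lemma~\ref{lem:embed} with $h=d/2$ and take the product with $[-1,1]^{n-d-1}$. This gives condition (a) of Lemma~\ref{lem:reduction}. The bundle $TM\oplus\R^{n-d}$ is stably trivial and its rank exceeds $\dim M$, so it is trivial. This gives condition (b) for every $m\leq n$. The theorem follows from Lemma~\ref{lem:reduction} with $k=d-3$. For a given $n$ there are finitely many choices of $m$ and $d$, so $c$ can be chosen to depend only on $n$.
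\end{proof}

\section{Lower bound for near-isometric maps}\label{sec:near}
The one-dimensional examples in~\cite{MMMR18} reverse a very short interval, which changes distances only slightly. We reverse a family of short intervals, one through each point of a projective space.

\begin{proof}[Proof of Theorem~\ref{thm:near}]
Let $k=\lfloor(n-1)/2\rfloor\geq1$. The largest integer below $3n/2$ is $n+k$, so it suffices to consider $m'=n+k$.

\medskip
\noindent\textbf{The map.}
Since $n\geq2k+1$, there is a smooth embedding of $\RP^k$ into $\R^n$. Write it as a map $e:S^k\to\R^n$ with $e(-z)=e(z)$. Its normal bundle $\nu$ has rank $n-k>k$, so $\nu\otimes L$ has a section without zeros. In other words, there is a smooth unit vector $\ell(z)$, normal to the embedding at $e(z)$, with $\ell(-z)=-\ell(z)$. Consider the reflections
$$R_zv=v-2\langle v,\ell(z)\rangle\ell(z),$$
and note that $R_{-z}=R_z$. On a tubular neighborhood of $e(S^k)$, define $f(e(z)+w)=e(z)+R_zw$ for normal vectors $w$ at $e(z)$. This is a smooth involution. Its derivative at $e(z)$ is $R_z$, because $R_z$ fixes the tangent vectors.

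Let $X$ be the closed tube of a small radius $r$, and let $x,y\in X$. If $\|x-y\|\leq\sqrt r$, then the derivative of $f$ has norm $1+O(\sqrt r)$ on the segment $[x,y]$. If $\|x-y\|>\sqrt r$, then
$$\|f(x)-f(y)\|\leq\|x-y\|+4r\leq(1+4\sqrt r)\|x-y\|.$$
So $f$ is $(1+O(\sqrt r))$-Lipschitz on $X$. Since $f$ is an involution of $X$, its distortion is at most $1+\eps$ for small $r$.

\medskip
\noindent\textbf{An extension gives a homotopy without zeros.}
We consider maps $S^k\times S^{n-1}\to\R^{n+k}$ that are even in the first variable $z$ and odd in the second variable $v$. They are the sections of a vector bundle of rank $n+k$ over $\RP^k\times\RP^{n-1}$. All homotopies below go through such sections.

Suppose that $F:\R^n\to\R^{n+k}$ is a continuous injective outer extension of $f$. For $0<\delta<r$ and $t\in[0,1]$, let
$$G_t(z,v)=\frac{F(te(z)+\delta v)-F(te(z)-\delta v)}{2\delta}.$$
These sections have no zeros. For small $\delta$, we have $\|G_1(z,v)-(R_zv,0)\|<1$ everywhere, so the linear homotopy from $G_1$ to $(R_zv,0)$ has no zeros. The section $G_0$ does not depend on $z$. Since $\RP^{n-1}\times[0,1]$ has dimension $n<n+k$, general position gives a homotopy without zeros from $(v,0)$ to $G_0$ that does not depend on $z$ either. Together, these give a homotopy without zeros from $(v,0)$ to $(R_zv,0)$.

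\medskip
\noindent\textbf{No such homotopy exists.}
A homotopy between these two sections is a section of a bundle of rank $n+k$ over the compact $(n+k)$-manifold $\RP^k\times\RP^{n-1}\times[0,1]$. If it is transverse to zero, the parity of its number of zeros depends only on its boundary values. So it is enough to exhibit a homotopy with exactly one zero, which is nondegenerate. Let $s(z)=(z_1,\dots,z_k)$ and
$$H_t(z,v)=\Bigl(v-2t\langle v,\ell(z)\rangle\ell(z),\ \ t(1-t)\langle v,\ell(z)\rangle s(z)\Bigr).$$
This map is even in $z$ and odd in $v$, and it has the required values at $t=0$ and $t=1$. Its first component vanishes exactly when $v=\pm\ell(z)$ and $t=1/2$. The second component then vanishes exactly when $z=\pm(0,\dots,0,1)$. Thus there is one zero in the quotient. Near it, write $v=w+\sqrt{1-\|w\|^2}\,\ell(z)$ with $w\perp\ell(z)$. The derivative at the zero is $(dw-2\ell\,dt,\ ds/4)$, which is invertible. This contradiction shows that $F$ does not exist.

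\medskip
\noindent\textbf{Finite subsets.}
Suppose that $E_{n,n,n+k}(1+\eps)<\infty$. Take increasing finite subsets of $X$ whose union is dense, the first of which has at least two points. The restrictions of $f$ to these sets have outer extensions with bounded distortion. All these extensions agree at two fixed points, so their Lipschitz constants and those of their inverses are uniformly bounded. By the Arzel\`a--Ascoli theorem, a subsequence converges to a bi-Lipschitz outer extension of $f$. We have just shown that there is no such extension.
\end{proof}

\end{document}
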